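# Growth transformations for general densities

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

The Extended Baum transformation is the classical tool for discriminative estimation of Gaussian parameters. It descends from the Baum–Eagon inequality [3], its extension to rational functions [6], and the passage to continuous parameters in [16]. Kanevsky [13] proved that, at a non-critical point and for a large constant $C$, it increases any sufficiently smooth function of finitely many Gaussian density values, by an amount asymptotic to $T/C$. The multivariate case is in [14], and explicit constants for Gaussian components are in [1], [9], [10]. Gunawardana and Byrne [7] wrote the transformation as the maximization of an auxiliary function, which makes sense for any family of densities. Axelrod et al. [2] proved that a finite constant exists for families that depend regularly on a finite-dimensional parameter, with arbitrary tying.

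In this paper we remove the parameter from the theorem and find the exact smoothness that is needed in its place. Let the densities be uniformly Hölder of order $s$ at the data points in $\mathbb R^d$, and let the objective have a first order expansion with remainder of order $1+\delta$. We prove growth at non-critical points, for every such family on which the auxiliary function is bounded above, as soon as

$$2s\delta>d.$$

The theorem of [13] is the case of Gaussians, where $s$ is arbitrary and every $\delta>0$ is allowed. For every $s,\delta,d$ with $2s\delta\le d$ we construct a family on which the transformation decreases the objective for all large $C$.

We then treat a Gaussian mixture with a covariance floor as a single density. For $k$ components and $\delta=1$ we give an explicit constant of order $k^{d/2}$. It is valid at critical points too, and it needs no separation of components, no lower bound on weights and no compactness. Its order in $k$ is optimal among constants valid for all subfamilies. Finally, let the number of components be unrestricted and the data be distinct. If the objective depends to first order on a mixture that has a covariance strictly above the floor, then the growth has exact order $(\log C)^{d/2}/C$ instead of $1/C$.

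All results concern one step. Outside special families the step has no closed form, so we also allow approximate maximization.

## 2 The transformation for general densities

Let $y_1,\dots,y_n\in\mathbb R^d$ be the training data. A *model* is a tuple $q=(q_1,\dots,q_J)$ of probability densities that are positive at the data. A *family* $\mathcal P$ is any set of models, so any tying is allowed. Fix the current model $p\in\mathcal P$ and put $x_{ij}=p_j(y_i)$. The objective is a function $R$ on $(0,\infty)^{nJ}$, and we write $R(q)=R(\{q_j(y_i)\})$.

Adapting [13], we call $R$ *$\delta$-good* at $p$, where $0<\delta\le1$, if
$$R(x')-R(x)=\nabla R(x)\cdot(x'-x)+O(|x'-x|^{1+\delta})\qquad (x'\to x).$$
Put
$$c_{ij}=x_{ij}\frac{\partial R}{\partial x_{ij}},\qquad \Delta_{ij}(q)=\log\frac{q_j(y_i)}{x_{ij}},\qquad L(q)=\sum_{i,j}c_{ij}\Delta_{ij}(q),$$
and write $\|c\|=\sum|c_{ij}|$ and $|\Delta|=\max|\Delta_{ij}|$. Since $e^t-1=t+O(t^2)$, there are $K\ge0$ and $0<r\le1$ such that
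$$|R(q)-R(p)-L(q)|\le K|\Delta(q)|^{1+\delta}\quad\text{whenever }|\Delta(q)|\le r. \tag{1}$$

Up to an additive constant, the auxiliary function of [7] is
$$Q_C(q)=L(q)-C\,D(q),\qquad D(q)=\sum_j\int p_j\log\frac{p_j}{q_j}. \tag{2}$$
Let $G(C)=\sup_{q\in\mathcal P}Q_C(q)$. This function of $C>0$ is non-negative and non-increasing. When $G(C)<\infty$, an *update* is any $\hat q\in\mathcal P$ with $Q_C(\hat q)\ge G(C)/2$. Updates then always exist. An update is *exact* if $Q_C(\hat q)=G(C)$.

For Gaussians $p_j=\mathcal N(\mu_j,\Sigma_j)$ put
$$\hat\mu_j=\frac{\sum_ic_{ij}y_i+C\mu_j}{\sum_ic_{ij}+C},\qquad 
\hat\Sigma_j=\frac{\sum_ic_{ij}y_iy_i^{\top}+C(\Sigma_j+\mu_j\mu_j^{\top})}{\sum_ic_{ij}+C}-\hat\mu_j\hat\mu_j^{\top}. \tag{3}$$
This is the transformation of [13], [14]. For large $C$ the denominators are positive and $\hat\Sigma_j\succ0$. On Gaussian models we then have
$$Q_C(q)=\text{const}+\sum_j\Big(\sum_ic_{ij}+C\Big)\int \mathcal N(\hat\mu_j,\hat\Sigma_j)\log q_j,$$
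because $\log q_j$ is a quadratic polynomial. So (3) is the exact update.

We call $p$ *non-critical* if $\liminf_{C\to\infty}C\,G(C)>0$. One direction of ascent is enough for this.

**Lemma 1** *Let $q^t\in\mathcal P$, $0\le t<t_0$, be a curve with $q^0=p$ and $D(q^t)=O(t^2)$. Suppose that the values $q^t_j(y_i)$ are differentiable at $t=0$ and that $R(q^t)$ has positive derivative there. Then $p$ is non-critical.*

*Proof*
There are $a,b>0$ with $L(q^t)\ge at$ and $D(q^t)\le bt^2$ for small $t$. The choice $t=a/(2bC)$ gives $G(C)\ge a^2/(4bC)$. Q.E.D.

We use two standard facts. First,
$$\sum_j\int(\sqrt{q_j}-\sqrt{p_j})^2\le D(q). \tag{4}$$
Second, $u^2/3\le u-\log(1+u)\le u^2$ for $|u|\le1/2$. Hence, if $|q_j-p_j|\le p_j/2$ everywhere for all $j$,
$$\frac13\sum_j\int\frac{(q_j-p_j)^2}{p_j}\le D(q)\le\sum_j\int\frac{(q_j-p_j)^2}{p_j}. \tag{5}$$
The sign $\lesssim$ denotes an inequality up to a constant factor independent of $C$ and $q$.

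## 3 Linearization

In [13] the objective is linearized in the parameters. Here we use (1) instead, so we must bound $\Delta$ by $D$.

We say that $\mathcal P$ has *smoothness $s>0$* if there are $B,\rho>0$ with the following property. For every $q\in\mathcal P$ and all $i,j$ there is a polynomial $P$ of degree less than $s$ such that
$$|q_j(y_i+z)-P(z)|\le B|z|^s\qquad(|z|\le\rho).$$
A uniform bound on $C^s$ norms near the data is sufficient. The next lemma uses the usual kernel argument of nonparametric estimation [17].

**Lemma 2** *Let $\mathcal P$ have smoothness $s$, and put $\beta=2s/(2s+d)$. Then $|\Delta(q)|\lesssim D(q)^{\beta/2}$ for all $q\in\mathcal P$ with $D(q)$ sufficiently small.*

*Proof*
Fix $i,j$, and put $f=q_j-p_j$ and $H=D(q)^{1/2}$. By the Riesz representation theorem in a finite-dimensional space, there is a bounded function $\chi$, supported in the unit ball, with $\int\chi P=P(0)$ for all polynomials of degree less than $s$. For $0<w\le\rho$, smoothness gives
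$$\Big|f(y_i)-w^{-d}\int\chi(z/w)f(y_i+z)\,dz\Big|\le 2B\|\chi\|_1w^s.$$
We have
$$|f|\le2\sqrt{p_j}\,|\sqrt{q_j}-\sqrt{p_j}|+(\sqrt{q_j}-\sqrt{p_j})^2,$$
and $p_j$ is bounded on the ball of radius $\rho$ about $y_i$. So (4) and the Cauchy–Schwarz inequality give
$$|f(y_i)|\lesssim w^s+w^{-d/2}H+w^{-d}H^2.$$
If $H=0$, let $w\to0$. Otherwise take $w=H^{2/(2s+d)}$, which makes the three terms $H^\beta$, $H^\beta$ and $H^{2\beta}$. Since $\Delta_{ij}=\log(1+f(y_i)/x_{ij})$, the lemma follows. Q.E.D.

## 4 Proof of growth for general densities

**Theorem 1** *Let $\mathcal P$ have smoothness $s$, let $R$ be $\delta$-good at $p$, and let $2s\delta>d$. Suppose that $p$ is non-critical and that $G(C)<\infty$ for some $C$. Then there is $\eta>0$ such that, for all sufficiently large $C$, every update $\hat q$ satisfies*
$$R(\hat q)-R(p)=\big(1+O(C^{-\epsilon})\big)L(\hat q),\qquad L(\hat q)\ge\frac{G(C)}2\ge\frac\eta C, \tag{6}$$
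*where $\epsilon=(2s\delta-d)/(2s+2d)$. In particular $R(\hat q)>R(p)$.*

*If moreover $2C\,G(C)\to T<\infty$, then exact updates satisfy*
$$R(\hat q)-R(p)=T/C+o(1/C).$$

The finiteness of $G$ only says that the transformation is defined.

*Proof*
Write $L=L(\hat q)$ and $H=D(\hat q)^{1/2}$. Non-criticality gives $\eta>0$ with $G(C)/2\ge\eta/C$ for large $C$. Therefore
$$L\ge G(C)/2+CH^2\ge\eta/C+CH^2\ge2\sqrt\eta\,H. \tag{7}$$
Choose $C_1$ with $G(C_1)<\infty$. Then $CH^2\le L\le G(C_1)+C_1H^2$, so $H\to0$, uniformly over updates.

Lemma 2 now gives $|\Delta(\hat q)|\lesssim H^\beta$. Hence $CH^2\le L\lesssim H^\beta$, that is, $H\lesssim C^{-1/(2-\beta)}$. The condition $2s\delta>d$ is equivalent to $\beta(1+\delta)>1$. By (1) and (7),
$$|R(\hat q)-R(p)-L|\lesssim H^{\beta(1+\delta)}\lesssim L\,H^{\beta(1+\delta)-1}\lesssim L\,C^{-\epsilon},$$
since $(\beta(1+\delta)-1)/(2-\beta)=\epsilon$. This proves (6).

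Now let $\hat q$ be exact. For every $\lambda>0$,
$$G(\lambda C)\ge Q_{\lambda C}(\hat q)=G(C)-(\lambda-1)CH^2.$$
Thus
$$(\lambda-1)C^2H^2\ge C\,G(C)-C\,G(\lambda C)\longrightarrow(\lambda-1)\frac{T}{2\lambda}.$$
Letting $\lambda$ tend to $1$ from both sides gives $C^2H^2\to T/2$. So $CL=C\,G(C)+C^2H^2\to T$. Q.E.D.

The Gaussian theorem of [13], [14] is a special case.

**Corollary 1** *Let $p_j=\mathcal N(\mu_j,\Sigma_j)$, and let $R$ be $\delta$-good at $p$ for some $\delta>0$. Put*
$$v_j=\sum_ic_{ij}(y_i-\mu_j),\qquad V_j=\sum_ic_{ij}\big((y_i-\mu_j)(y_i-\mu_j)^\top-\Sigma_j\big),$$
$$T=\sum_j\Big(v_j^\top\Sigma_j^{-1}v_j+\tfrac12\operatorname{tr}\big((\Sigma_j^{-1}V_j)^2\big)\Big).$$
*If $T=0$, then (3) fixes $p$. Otherwise (3) increases $R$ by $T/C+o(1/C)$.*

*Proof*
If $T=0$, then all $v_j$ and $V_j$ vanish and (3) does not move. Let $T>0$, and let $\mathcal P$ consist of the Gaussian models whose $j$-th covariance is at least $\Sigma_j/2$. Their derivatives of each order are uniformly bounded, so $\mathcal P$ has every smoothness $s$. For large $C$, (3) lies in $\mathcal P$ and is the exact update. We have
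$$\hat\mu_j-\mu_j=v_j/C+O(C^{-2}),\qquad \hat\Sigma_j-\Sigma_j=V_j/C+O(C^{-2}).$$
Taylor expansion gives $L=T/C+O(C^{-2})$ and $D=T/(2C^2)+O(C^{-3})$. So $2C\,G(C)\to T$, and Theorem 1 applies. Q.E.D.

For $d=J=1$ this $T$ is formula (58) of [13]. The remainder is printed there as $o(1/C^2)$, but the argument there gives $o(1/C)$.

Here are two infinite-dimensional families to which Theorem 1 applies at non-critical points.

1. All densities on a cube with a fixed positive lower bound and a fixed bound on the $C^s$ norm, with data in the interior and $2s\delta>d$. Here $L$ is bounded, so $G$ is finite.
2. All finite mixtures of Laplace densities on the line with scales bounded below, with $\delta>1/2$. Here $s=1$. The functions $\log(q_j/p_j)$ are uniformly Lipschitz, so $|\Delta|\le D+O(1)$, and $G(C)$ is finite for $C\ge\|c\|$.

*Remark:* The theorem of [2] assumes regularity in a finite-dimensional parameter. Theorem 1 instead assumes regularity in the observation, and only at the data. It does not contain the result of [2], which covers other families.

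## 5 Necessity of the conditions

Let $J=1$ and $n=3$. Consider
$$R_\delta(x)=\frac{x_1}{x_3}\Big(1-\Big|\frac{x_2-x_3}{x_2+x_3}\Big|^{1+\delta}\Big).$$
This function is $\delta$-good at $(1,1,1)$, with value $1$ and $c=(1,0,-1)$. For $\delta=1$ it equals $4x_1x_2/(x_2+x_3)^2$, a rational function of the kind treated in [6], [13].

If $t>0$ and $u=3t^{1/(1+\delta)}\le1$, then $u/(2+u)\ge u/3$. Hence
$$R_\delta(1+t,\,1+u,\,1)\le1-t^2,\qquad\text{while}\qquad L=\log(1+t). \tag{8}$$

**Theorem 2** *Let $p$ be uniform on the unit cube in $\mathbb R^d$, and let $y_1,y_2,y_3$ be distinct interior points.*

*(a) Let $s>0$, $0<\delta\le1$ and $2s\delta\le d$. There is a family of smoothness $s$, with $G$ finite, that contains a segment from $p$ along which $R_\delta$ increases linearly. The point $p$ is non-critical, but for all sufficiently large $C$ every update strictly decreases $R_\delta$.*

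*(b) There is a family having every smoothness $s$, with $G$ finite, such that for every $C>0$ every update strictly decreases $R_1$.*

So in Theorem 1 the inequality $2s\delta>d$ cannot be weakened, and non-criticality cannot be dropped.

*Proof*
Take a smooth function $\varphi$, supported in the unit ball, equal to $1$ near $0$, with $\int\varphi=0$. For each $s$ we have $|\varphi(z)-1|\le B_s|z|^s$ on $\mathbb R^d$. Choose a fourth interior point $y_4$, and $w_0>0$ such that the four balls of radius $w_0$ about the $y_i$ are disjoint and lie in the cube. Put $\varphi_{i,w}(y)=\varphi((y-y_i)/w)$ and
$$q^t=p+t\varphi_{1,w_0}+3t^{1/(1+\delta)}\varphi_{2,w(t)},\qquad 0<t\le t_0.$$
Below $w(t)\to0$ as $t\to0$. We take $t_0$ so small that $w(t)\le w_0$ and all perturbations of $p$ are at most $1/2$ in absolute value.

The $q^t$ have smoothness $s$ if $t^{1/(1+\delta)}w(t)^{-s}$ is bounded. By (8), $R_\delta(q^t)<1$ and $L(q^t)\ge t/2$. By (5),
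$$D(q^t)\lesssim t^2+t^{2/(1+\delta)}w(t)^d. \tag{9}$$
In both families below $L$ is bounded, so $G$ is finite.

(a) Take $w(t)=t^{1/(s(1+\delta))}$. The second exponent in (9) is $(2s+d)/(s(1+\delta))\ge2$, so $D(q^t)\le\kappa t^2$ for some $\kappa>0$. The choice $t=1/(4\kappa C)$ gives $G(C)\ge1/(16\kappa C)$ for large $C$.

Let $\mathcal P$ consist of the $q^t$ and the segment
$$p^t=p+t(a\varphi_{1,w_0}+\varphi_{4,w_0}),\qquad 0\le t\le t_0,$$
where $0<a\le1$. Then $R_\delta(p^t)=1+at$ and $L(p^t)\le at$. By (5), $D(p^t)\ge\kappa't^2$ with $\kappa'>0$ independent of $a$. Hence $Q_C(p^t)\le a^2/(4\kappa'C)$. Fix $a$ with $a^2<\kappa'/(8\kappa)$. For large $C$ we get $Q_C(p^t)<G(C)/2$, so every update is one of the $q^t$.

(b) Take $\delta=1$ and $w(t)=1/\log(1/t)$, and let $\mathcal P$ consist of $p$ and the $q^t$. This family has every smoothness. By (9), $D(q^t)=o(t)$. So $G(C)>0$ for every $C$, and again every update is one of the $q^t$. Q.E.D.

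## 6 Explicit constant for Gaussian mixtures

Let $\mathcal M_k$ be the set of models in which each $q_j$ is a mixture of at most $k$ Gaussians with covariances $\succeq I$, and let $\mathcal M=\bigcup_k\mathcal M_k$. Any other positive definite floor reduces to $I$ by a linear change of variables. Without a floor, a component can shrink onto a data point and make $Q_C$ unbounded.

Let $g$ be the standard Gaussian density and $\gamma=g(0)$. Each density in $\mathcal M$ is $g*\nu$ for a probability measure $\nu$. It is therefore at most $\gamma$, and $\mathcal M$ has every smoothness. By (4),
$$\int(q_j-p_j)^2\le4\gamma D(q)\qquad(p,q\in\mathcal M). \tag{10}$$

Lemma 2 gives every exponent $\beta<1$ on $\mathcal M$. To cover critical points we prove that $\beta=1$ is allowed on $\mathcal M_k$.

### 6.1 Two estimates

**Lemma 3** *Let $p,q\in\mathcal M$ and $S=\max_{i,j}\int p_j(z)|z-y_i|^2dz$. Then $|\Delta(q)|\le2S+2D(q)$.*

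*Proof*
From $|y-\mu|^2\le2|z-\mu|^2+2|z-y|^2$ we get $g(z-\mu)^2\le\gamma\,g(y-\mu)e^{|z-y|^2}$. Integrating in $\mu$ and using Jensen's inequality,
$$q_j(z)^2\le\gamma\,q_j(y_i)\,e^{|z-y_i|^2}.$$
Take logarithms and integrate against $p_j$. Since
$$\int p_j\log q_j\ge\int p_j\log p_j-D(q)\ge\int p_j(z)\log g(z-y_i)\,dz-D(q)\ge\log\gamma-\frac S2-D(q),$$
we obtain
$$\log\gamma-2S-2D(q)\le\log q_j(y_i)\le\log\gamma.$$
The same interval contains $\log p_j(y_i)$. Q.E.D.

The second estimate is an inequality of Nikolskii type. Its model is the inequality of Borwein and Erdélyi for exponential sums [4]. From that subject we borrow symmetrization, the counting of sign changes, and the averaging of a discrete inequality over its step; see [5]. Related comparisons of distances appear in [11] for location mixtures, and in [18] for location-scale mixtures with parameters in a box.

We use two published results.

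- A non-trivial linear combination of $M$ univariate Gaussian densities with distinct variances has at most $2M-2$ real zeros [12]. By perturbing the variances, any linear combination of $M$ univariate Gaussians has at most $2M-2$ sign changes.
- Newton's inequalities [8]: if $\sum_{i=0}^Mw_iz^i$ has positive coefficients and only real roots, then $w_i/\binom Mi$ is log-concave in $i$.

**Lemma 4** *Let $f$ be a real linear combination of $m$ Gaussian densities on $\mathbb R^d$ with covariances $\succeq I$. For all $y$ and all $|h|\le1/(2\sqrt m)$,*
$$|f(y)|\le\sum_{l\ \mathrm{odd},\ |l|<4m}\frac{|f(y+lh)|}{|l|}. \tag{11}$$
*Consequently, with $\omega_d$ the volume of the unit ball,*
$$\sup f^2\le\frac{16\,(4m)^{d/2}}{\omega_d}\int f^2. \tag{12}$$

*Proof*
By continuity we may assume that $h\ne0$ and that all covariances $\Sigma_a$ are $\succ I$. We may also assume $f(y)>0$.

**Step 1.** The function $F(t)=e^{t^2|h|^2/2}f(y+th)$ is a linear combination of $m$ functions $\exp(\lambda_at+\sigma_a^2t^2/2)$, where $\sigma_a^2=|h|^2-h^\top\Sigma_a^{-1}h>0$. These are moment generating functions of Gaussians. Hence
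$$E(t):=\frac{F(t)+F(-t)}2=\int_{\mathbb R}\cosh(\lambda t)\,\psi(\lambda)\,d\lambda,$$
where $\psi$ is an even linear combination of $2m$ univariate Gaussians, and $\int\psi=f(y)>0$. The analytic function $\psi$ has at most $2m-1$ sign changes on $(0,\infty)$.

Let $u_1<\dots<u_N$ be the values of $\cosh\lambda$ at these sign changes, together with the value $1$ if $\psi$ is positive immediately to the right of $0$. Then $1\le N\le2m$.

**Step 2.** By Lagrange interpolation in the variable $u^2$, there is an odd polynomial $U$ of degree at most $2N-1$ with $U(u_a)=1$ for all $a$. Rolle's theorem gives zeros $\xi_a\in(u_a,u_{a+1})$ of the even polynomial $U'$. Counting degrees, and using $U(0)=0$ and $U(u_1)=1$, we find
$$U'(u)=\kappa\prod_{a=1}^{N-1}(\xi_a^2-u^2),\qquad\kappa>0.$$
So $U$ increases from $-1$ to $1$ on $[-u_1,u_1]\supseteq[-1,1]$. On $(0,\infty)$ the function $1-U$ changes sign exactly at the points $u_a$. By their choice,
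$$(1-U(\cosh\lambda))\,\psi(\lambda)\le0\qquad\text{for all }\lambda.$$
Expand $U$ in Chebyshev polynomials, so that $U(\cosh\lambda)=\sum b_l\cosh l\lambda$, with $l$ odd and $1\le l\le2N-1$. Integration gives
$$f(y)\le\sum_lb_lE(l). \tag{13}$$

**Step 3.** We bound the $b_l$. Differentiating $U(\cos\theta)=\sum b_l\cos l\theta$ gives
$$\sin\theta\;U'(\cos\theta)=\sum_l l\,b_l\sin l\theta.$$
On $[0,\pi]$ the left side is non-negative, with integral $U(1)-U(-1)\le2$. Hence $0<b_1\le4/\pi$.

Put $\theta=\pi/2-\tau$ and $z=e^{2\mathrm i\tau}$. The right side becomes $\sum\pm l\,b_l\cos l\tau$. The left side becomes a positive multiple of $e^{-\mathrm i(2N-1)\tau}W(z)$, where
$$W(z)=(1+z)\prod_{a=1}^{N-1}\big(z^2+(4\xi_a^2-2)z+1\big)=\sum_{i=0}^{2N-1}w_iz^i.$$
So for $l=2j+1$ we have $l|b_l|/b_1=w_{N+j}/w_N$.

Since $\xi_a>1$, the polynomial $W$ has positive coefficients and real roots. It is also palindromic. The sequence $w_i/\binom{2N-1}{i}$ is thus symmetric and log-concave, and so it is non-increasing for $i\ge N$. Using $(1-x)/(1+x)\le e^{-2x}$ for $0\le x<1$, we get
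$$\frac{l|b_l|}{b_1}\le\prod_{i=1}^j\frac{N-i}{N+i}\le e^{-j(j+1)/N}\le e^{-(l^2-1)/(8m)}.$$

**Step 4.** The bound on $h$ gives
$$|E(l)|\le\tfrac12e^{l^2/(8m)}\big(|f(y+lh)|+|f(y-lh)|\big).$$
Since $(2/\pi)e^{1/8}<1$, inequality (13) and Step 3 give (11).

Now average (11) over the ball $|h|\le1/(2\sqrt m)$, whose volume is $b=\omega_d(4m)^{-d/2}$. The average of $|f(y+lh)|$ is at most $(|l|^db)^{-1/2}\|f\|_2$. Since $\sum_{l\ \mathrm{odd}}|l|^{-3/2}\le4$, we obtain (12). Q.E.D.

### 6.2 The constant

**Theorem 3** *Let $p\in\mathcal M_k$, and let $R$ be $1$-good at $p$, with $K$ and $r$ as in (1). Put*
$$A_k=\frac{64\,(4k/\pi)^{d/2}}{\omega_d\,\min_{i,j}x_{ij}^2},\qquad C_0=2\|c\|+4A_k\Big(K+\frac{2\|c\|S}{r^2}\Big).$$
*If $C>C_0$, then every $q\in\mathcal M_k$ with $Q_C(q)\ge0$ satisfies*
$$R(q)-R(p)\ge Q_C(q)+(C-4A_kK)\,D(q). \tag{14}$$
*In particular, for every family with $p\in\mathcal P\subseteq\mathcal M_k$, we have $G(C)<\infty$, and every update $\hat q\neq p$ strictly increases $R$.*

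*Proof*
Apply (12) to $q_j-p_j$ with $m=2k$, and use (10). This gives
$$|q_j(y_i)/x_{ij}-1|^2\le A_kD(q).$$
By Lemma 3, $L(q)\le2\|c\|(S+D(q))$, so $G(C)$ is finite. If $Q_C(q)\ge0$, the same bound gives
$$D(q)\le\frac{2\|c\|S}{C-2\|c\|}\le\frac{r^2}{4A_k}.$$
Hence $|q_j(y_i)/x_{ij}-1|\le r/2\le1/2$, and
$$|\Delta(q)|\le2\sqrt{A_kD(q)}\le r. \tag{15}$$
By (1), $R(q)-R(p)\ge L(q)-4A_kKD(q)$, which is (14). Finally, $D(q)>0$ when $q\ne p$. Q.E.D.

For example, let $R=\log(P_1/P_2)$, where $P_1,P_2$ are homogeneous polynomials of degree $M$ with positive coefficients. The second derivative of $\log P_a(\{x_{ij}e^{t\Delta_{ij}}\})$ in $t$ is a variance lying in $[0,M^2|\Delta|^2]$. So we may take $K=M^2/2$ and $r=1$, and we have $\|c\|\le2M$.

The constant $C_0$ is conservative when some $x_{ij}$ is small. The Appendix shows that its order in $k$ cannot be improved.

## 7 Comparison of growth for bounded and unbounded numbers of components

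In the setting of Theorem 3, inequality (15) and $CD\le L$ give $L\le4\|c\|^2A_k/C$. By (1), an update in $\mathcal M_k$ then gains at most $8\|c\|^2A_k/C$. So with a bounded number of components the growth is $O(1/C)$, as in [13]. On $\mathcal M$ it has a larger order. The frequency cut-off in the proof is familiar from the estimation of normal mixtures [15].

**Theorem 4** *Let $\mathcal P=\mathcal M$, let the $y_i$ be distinct, and let $R$ be $\delta$-good at $p$ for some $\delta>0$. Suppose that for some $i,j$ we have $c_{ij}\neq0$ and $p_j$ has a component of positive weight with covariance $\succ I$. Then there are $\kappa_1,\kappa_2>0$ such that, for all sufficiently large $C$, every update satisfies*
$$\kappa_1\frac{(\log C)^{d/2}}C\le R(\hat q)-R(p)\le\kappa_2\frac{(\log C)^{d/2}}C.$$

Nothing is assumed about derivatives with respect to means, covariances or weights. The theorem therefore applies even where all of these vanish.

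*Proof*
The family $\mathcal M$ has every smoothness, and $G(C)$ is finite for large $C$ by Lemma 3. By Theorem 1 it suffices to prove
$$G(C)\gtrsim(\log C)^{d/2}/C\qquad\text{and}\qquad L(\hat q)\lesssim(\log C)^{d/2}/C.$$
The first of these also shows that $p$ is non-critical.

**Step 1: the lower bound.** Let $g_1=\mathcal N(\mu,\Sigma)$ be the given component and $\alpha>0$ its weight. Then $g_1=g*\nu_0$ with $\nu_0=\mathcal N(\mu,\Sigma-I)$. Put $\Gamma=I-\Sigma^{-1}\succ0$. As a measure in $z$, $g(y-z)\nu_0(dz)/g_1(y)$ is $\mathcal N(\mu+\Gamma(y-\mu),\Gamma)$. Hence
$$g_1(y)e^{\mathrm i\xi\cdot y}=g*(\psi_\xi\nu_0)(y),\qquad
\psi_\xi(z)=\exp\Big(\mathrm i\xi\cdot\big(\mu+\Gamma^{-1}(z-\mu)\big)+\tfrac12\xi^\top\Gamma^{-1}\xi\Big).$$

Take a real Schwartz function $\zeta$ with $\zeta(0)=1$ whose Fourier transform is supported in the unit ball. For $\Omega\ge1$ put
$$Z(y)=\zeta(\Omega(y-y_i))-\int g_1(z)\,\zeta(\Omega(z-y_i))\,dz.$$
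The subtracted constant is $O(\Omega^{-d})$. By superposition, $g_1Z=g*(\psi\nu_0)$ for a real function $\psi$ with $\int\psi\,d\nu_0=0$ and $|\psi|\lesssim e^{b\Omega^2}$, where $b=\|\Gamma^{-1}\|/2$.

Choose $\Omega^2=(\log C)/(2b)$ and $t=\operatorname{sign}(c_{ij})\,a\,\Omega^d/C$, with a fixed $a>0$. Put $q_j=p_j+tg_1Z$, and leave the other densities unchanged. Since $t\psi\to0$ uniformly, for large $C$ we have
$$q_j=\tfrac12p_j+\tfrac12g*\nu$$
with a probability measure $\nu$.

We have $g_1\le p_j/\alpha$, the function $Z$ is uniformly bounded, and $\int g_1Z^2\lesssim\Omega^{-d}$. So (5) gives $D(q)\le\kappa't^2\Omega^{-d}$. Also $Z(y_i)\to1$, and $Z\to0$ at the other data points, so $L(q)\ge\kappa|t|$ for large $C$. The constants $\kappa,\kappa'>0$ do not depend on $a$. With $a=\kappa/(2\kappa')$ we get
$$Q_C(q)\ge\frac{\kappa^2\,\Omega^d}{4\kappa'C}.$$

Finally, approximate $\nu$ weakly by finitely supported measures. The resulting densities are finite mixtures, lie between $p_j/2$ and $\gamma$, and converge pointwise to $q_j$. By dominated convergence their values of $Q_C$ converge to $Q_C(q)$. This proves the lower bound.

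**Step 2: the upper bound.** Let $\hat q$ be an update, and put $L=L(\hat q)$, $H=D(\hat q)^{1/2}$ and $f=\hat q_{j'}-p_{j'}$ for any $j'$. The Fourier transform of $f$ is at most $2e^{-|\xi|^2/2}$ in absolute value. Split the inversion integral at $|\xi|^2=4\log C$, and use Plancherel's theorem and (10) on the inner part. This gives
$$\sup|f|\lesssim(\log C)^{d/4}H+1/C.$$
The proof of Theorem 1 shows that $\Delta(\hat q)\to0$, so the same bound holds for $|\Delta(\hat q)|$ and for $L$. Since $CH^2\le L$,
$$L\lesssim(\log C)^{d/4}\sqrt{L/C}+1/C.$$
Hence $L\lesssim(\log C)^{d/2}/C$. Q.E.D.

## 8 Appendix

We show that a constant valid for all subfamilies of $\mathcal M_k$ must grow like $k^{d/2}$.

**Proposition 1** *Fix $d$, let $J=1$, and take data with $y_2=0$ and $0<|y_1|<|y_3|$. There is $\kappa>0$ such that, for all large $k$, there are $p,q\in\mathcal M_k$ and a rational objective $R$ with the following properties. The quantities $\|c\|$, $K$, $1/r$, $S$ and $1/\min_i p(y_i)$ are bounded independently of $k$, and*
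$$R(q)<R(p),\qquad Q_C(q)>0\quad\text{for all }0<C\le\kappa k^{d/2}.$$

For the family $\{p,q\}$ and these $C$, the only update is $q$, and it decreases $R$.

*Proof*
All implied constants are independent of $k$. For $\tau\in[1/4,1/2]$, the function $e_\tau(y)=e^{-\tau|y|^2}$ is a multiple of a Gaussian density with covariance between $I$ and $2I$. Put
$$\Phi(f)=\Big(\int f,\ f(y_1),\ f(y_2),\ f(y_3)\Big).$$
The four coordinates of $\Phi(e_\tau)$ are linearly independent functions of $\tau$. So there are fixed $\tau_1,\dots,\tau_4\in[1/4,1/2]$ such that $\Phi$ maps $V=\operatorname{span}(e_{\tau_1},\dots,e_{\tau_4})$ isomorphically onto $\mathbb R^4$.

Let $N=\lfloor(k-5)/d\rfloor$. Let $F$ be the polynomial of degree $N-1$ given by the Fejér kernel,
$$F(\cos\theta)=\Big(\frac{\sin(N\theta/2)}{N\sin(\theta/2)}\Big)^2.$$
Then $F(1)=1$, and $0\le F(z)\le\min\{1,\,2/(N^2(1-z))\}$ for $0\le z<1$. Put
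$$f_0(y)=e^{-|y|^2/4}\,F\big(e^{-|y|^2/(4k)}\big)^d.$$
This is a linear combination of at most $k-5$ functions $e_\tau$ with $\tau\in[1/4,1/2]$. It satisfies $f_0(0)=1$ and
$$0\le f_0\le e_{1/4},\qquad f_0(y)\lesssim e_{1/4}(y)\big(\min\{1,(k|y|^2)^{-d}\}+k^{-2d}\big).$$
So $\int f_0$, $f_0(y_1)$ and $f_0(y_3)$ are all $O(k^{-d/2})$.

Let $p$ be a mixture, with positive weights, of the Gaussians occurring in $f_0$ and those with $\tau=1/4,\tau_1,\dots,\tau_4$. Give each of the latter weight at least $1/10$. Then $p\in\mathcal M_k$ and $e_{1/4}\lesssim p\le\gamma$. So $S$ and $1/\min_ip(y_i)$ are bounded, and
$$\int f_0^2/p\lesssim\int f_0\lesssim k^{-d/2}.$$

Subtract from $f_0$ an element of $V$ with coefficients $O(k^{-d/2})$, and multiply by $p(0)$, to obtain $f$ with
$$\Phi(f)=(0,0,p(y_2),0),\qquad\int f^2/p\lesssim k^{-d/2}.$$
Take $f_1\in V$ with $\Phi(f_1)=(0,p(y_1),0,0)$, and put
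$$q=p+tf_1+3\sqrt t\,f.$$
For small $t>0$, depending on $k$, this is a mixture with the same components as $p$, and $|q-p|\le p/2$. By (5), $D(q)\lesssim t\,k^{-d/2}$ once $t$ is small enough.

Let
$$R(x')=R_1\big(x'_1/p(y_1),\ x'_2/p(y_2),\ x'_3/p(y_3)\big).$$
Its constants $c$, $K$ and $r$ are those of $R_1$ at $(1,1,1)$. By (8), $R(q)<R(p)$ and $L(q)\ge t/2$. Hence $Q_C(q)>0$ for $C\le\kappa k^{d/2}$, with a suitable $\kappa>0$. Q.E.D.
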